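# Weak Convergence of Optimal Distribution Balancing Estimators: A Simpler Proof under Repaired Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof of the theorem of Cai, Fang, Lin and Wu (2024) that the optimal distribution balancing estimator of counterfactual distribution functions has a Gaussian process limit at the rate $\sqrt n$. First, monotonicity of the link function gives the rate of the weights. Secondly, Hoeffding's inequality, applied to blocks of the sample, controls the reuse of the outcomes without entropy conditions. Finally, local interpolation extends balance from the grid to all outcome levels. We assume strong ignorability, smoothness in the outcome, a bi-Lipschitz link, growth conditions on the bandwidth and the balance functions, approximation and smoothing errors polynomially smaller than $n^{-1/4}$, and a vanishing lower bound on a sample eigenvalue. The last condition relaxes an original assumption that cannot be satisfied. The bound on the smoothing error is implicit in the original proof, and we show that it cannot be dropped.

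**Keywords:** Counterfactual distribution function; Covariate balance; Kernel estimation; Sample splitting; Weak convergence.

## 1 Introduction

Quantile treatment effects and tests of stochastic dominance both require estimates of the whole distribution of each potential outcome. Cai, Fang, Lin and Wu (2024), hereafter CFLW, proposed a weighted empirical distribution function for this purpose. Its weights have minimal dispersion among those that balance kernel estimates of the conditional distribution function on a grid. Their main result, Theorem 1, is a functional central limit theorem for this estimator.

The only existing proof known to us is that of CFLW, which follows the approach of Wang and Zubizarreta (2020) and Fan et al. (2023). It starts from a uniform kernel rate quoted from Rothe (2010). Six lemmas, including the matrix Bernstein inequality, then give rates for the weights in two norms. Finally, a bracketing maximal inequality is applied to two infinite-dimensional classes. The main difficulty is that the weights depend on the same outcomes that they multiply.

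This paper replaces that argument with four short estimates. We bound the first step by second moments and obtain the rate of the weights directly from the balance equations. We then divide the sample into blocks, only within the proof, and remove from each fitted value the noise of its own block. The fitted values barely move, and Hoeffding's inequality applies within each block. The last estimate interpolates on a few neighboring grid points. We need no matrix concentration, uniform kernel rate, uniform bound on the weights, or entropy assumption. Empirical process theory enters only for the limiting influence functions.

The original assumptions need two repairs. Their eigenvalue condition is never satisfied, so the theorem as printed holds vacuously. We replace this condition by a weaker one and prove that it can hold. We also state as a hypothesis a mean-square version of the bias bound that CFLW take from Rothe (2010). This bound does not follow from their printed kernel conditions, and the repaired theorem is false without it. The estimator and the conclusion are unchanged, and we additionally obtain a rate for the remainder.

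Several existing papers are related to our argument. The blocking step combines cross-fitting (Chernozhukov et al., 2018) with the observation of Chen, Syrgkanis and Austern (2022) that stability can replace sample splitting. The latter authors assume leave-one-out stability of the entire nuisance estimator and treat a finite-dimensional target. Here only the linear first step has to be stable. Calibration on fitted distribution functions appears in Chen and Wu (2002), and Han and Ding (2026) organize an efficiency proof for average effects around balancing weights on a nonrandom sieve. Our error decomposition is that of CFLW with two terms merged. The degenerate U-statistic calculation (Hoeffding, 1948) and the monotonicity argument (Céa, 1964) are classical.

Section 2 describes the estimator and states the asymptotic results. Section 3 relates them to the original theorem, and Section 4 concludes. Appendices A and B contain the complete proof of the theorem. Appendix C concerns only the assumptions.

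## 2 Estimation of Counterfactual Distributions

Let $D\in\{0,1\}$ be the treatment, $Y(0)$ and $Y(1)$ the potential outcomes, and $X\in\mathcal X\subset\mathbb R^p$ the covariates. We observe i.i.d. copies $\mathbf Z_1,\dots,\mathbf Z_n$ of $\mathbf Z=(Y,D,X)$, where $Y=Y(D)$. Let $F_d(y)$ and $F_d(y\mid x)$ be the marginal and conditional distribution functions of $Y(d)$. Throughout, $c$ and $C$ are positive constants that may change from line to line, and each assumption is made for $d=0,1$.

**Assumption 1** (Strong ignorability). *$\{Y(0),Y(1)\}$ is independent of $D$ given $X$, and $e_d(x)=\mathbb P(D=d\mid X=x)\ge c$.*

### 2.1 Distribution Balancing Estimation Method

Let $y_l=q_0<q_1<\dots<q_J=y_u$ be equally spaced points in the outcome range $\mathcal Y=[y_l,y_u]$. Fix $d$ and write $A_i=1(D_i=d)$. For a bandwidth $h=h_d$, put $K_h(x',x)=h^{-p}K_x((x'-x)/h)$. The kernel may depend on $x$ and $h$, which permits boundary corrections. The first-step estimator is

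$$
\widetilde F_d(y\mid x)=\frac{1}{n\widetilde f(x)}\sum_{k=1}^nA_kK_h(X_k,x)1(Y_k\le y),\qquad
\widetilde f(x)=\frac1n\sum_{k=1}^nA_kK_h(X_k,x).
$$

Given additional balance functions $\mathbf u=(u_1,\dots,u_L)^T$, let $M=J+L$ and

$$
\widetilde U(x)=\big(\widetilde F_d(q_1\mid x),\dots,\widetilde F_d(q_J\mid x),\mathbf u(x)^T\big)^T.
$$

The $J$th coordinate equals one. We omit $q_0$ because its balance condition reads $0=0$.

Let $\rho$ be the concave dual of the dispersion measure. As in equations (9) and (10) of CFLW, $\widehat\lambda$ maximizes $\sum_i\{A_i\rho(\widetilde U(X_i)^T\lambda)-\widetilde U(X_i)^T\lambda\}$, and the weights are $\widehat w_i=\rho'(\widetilde U(X_i)^T\widehat\lambda)$. The first-order conditions are the balance equations

$$
\frac1n\sum_{i=1}^n(A_i\widehat w_i-1)\widetilde U(X_i)=0. \tag{1}
$$

The estimator is $\widehat F_d(y)=n^{-1}\sum_iA_i\widehat w_i1(Y_i\le y)$.

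### 2.2 Asymptotic Properties

Define the nonrandom functions

$$
\bar f(x)=\mathbb E[A_1K_h(X_1,x)],\qquad
\bar F_d(y\mid x)=\mathbb E[A_1K_h(X_1,x)1(Y_1\le y)]/\bar f(x).
$$

Let $U(x)$ and $\bar U(x)$ be $\widetilde U(x)$ with $\widetilde F_d$ replaced by $F_d$ and $\bar F_d$, respectively. Write $|\cdot|$ for the Euclidean norm and $\nu_{\min}$ for the smallest eigenvalue. Fix $0<s<1/4$ and set

$$
\delta=n^{-1/4-s/2},\qquad v=(nh^p)^{-1/2}.
$$

**Assumption 2** (Distributions). *$X$ has a bounded density $f_X$. For almost every $x$, $F_d(\cdot\mid x)$ is a continuous distribution function supported on $\mathcal Y$. Its derivatives of all orders on $(y_l,y_u)$ are bounded in absolute value by a single constant $C_0$.*

**Assumption 3** (Kernel and bandwidth). *The kernels $K_x$ are uniformly bounded and vanish outside the unit ball, $\bar f\ge c$ on $\mathcal X$, $h\to0$, and $v=O(n^{-1/4-s/2})$.*

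**Assumption 4** (Smoothing bias). *$\sup_y\mathbb E\{\bar F_d(y\mid X)-F_d(y\mid X)\}^2=O(\delta^2)$.*

**Assumption 5** (Dispersion measure). *$c(b-a)\le\rho'(a)-\rho'(b)\le C(b-a)$ for all real $a<b$.*

**Assumption 6** (Balance functions). *(i) $J\asymp\log n$ and $M=O(n^s)$. (ii) $\sup_x|\mathbf u(x)|^2=O(M)$. (iii) With $m=(\rho')^{-1}(1/e_d)$, some nonrandom $\lambda^*\in\mathbb R^M$ satisfies $\mathbb E\{m(X)-U(X)^T\lambda^*\}^2=O(\delta^2)$ and $\sum_{j\le J}|\lambda_j^*|=O(J)$.*

**Assumption 7** (Gram matrix). *For some $C$, with probability tending to one,*

$$
\nu_{\min}\Big(\frac1n\sum_{i=1}^nA_i\widetilde U(X_i)\widetilde U(X_i)^T\Big)\ge\frac{h^{-p}+M^2}{n(\log n)^C}.
$$

The lower bound in Assumption 7 tends to zero at a polynomial rate. On this event the dual objective is strongly concave, so $\widehat\lambda$ exists and is the unique solution of (1). Off the event, the estimator may be defined arbitrarily. A link $\rho'$ given only on a bounded interval, as in CFLW, is extended affinely to $\mathbb R$.

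To state the results, identify a function of $x$ with the vector of its values at $X_1,\dots,X_n$. Thus $U$, $\bar U$ and $\widetilde U$ are $n\times M$ matrices with columns $U_j$, $\bar U_j$ and $\widetilde U_j$, which coincide for $j>J$. Products of vectors are coordinatewise, and

$$
\langle a,b\rangle=\frac1n\sum_ia_ib_i,\qquad\|a\|^2=\langle a,a\rangle,\qquad w=1/e_d,\qquad\zeta=Aw-1.
$$

For possibly random $a_n$ and $b_n$, write $a_n\preceq b_n$ if $\mathbb P\{|a_n|\le(\log n)^Cb_n\}\to1$ for some $C$. We begin with the first step.

**Proposition 1.** *Under Assumptions 1–3 and 6(i), the event $\mathcal E=\{\min_i\widetilde f(X_i)\ge\frac12\inf_{\mathcal X}\bar f\}$ has probability tending to one, and*

$$
\max_j\|\widetilde U_j-\bar U_j\|\preceq v,\qquad
\max_j|\langle\zeta,\widetilde U_j-\bar U_j\rangle|\preceq v^2.
$$

Next comes the rate of the weights.

**Proposition 2.** *Under Assumptions 1–7, $\|A(\widehat w-w)\|\preceq\delta$ and $|\widehat\lambda-\lambda^*|\preceq\delta/v$.*

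These two propositions lead to the main theorem. Define

$$
\psi_d(y,\mathbf Z)=\frac{1(D=d)\{1(Y\le y)-F_d(y\mid X)\}}{e_d(X)}+F_d(y\mid X)-F_d(y).
$$

For $\mathbf y=(y_0,y_1)$, let $\mathbf F(\mathbf y)=(F_0(y_0),F_1(y_1))^T$, and define $\widehat{\mathbf F}(\mathbf y)$ and $\psi(\mathbf y,\mathbf Z)$ in the same way.

**Theorem 1.** *Under Assumptions 1–7, for $d=0,1$,*

$$
\sup_{y\in\mathcal Y}\Big|\sqrt n\{\widehat F_d(y)-F_d(y)\}-\frac1{\sqrt n}\sum_{i=1}^n\psi_d(y,\mathbf Z_i)\Big|\preceq n^{-s/4}. \tag{2}
$$

*Consequently, $\sqrt n(\widehat{\mathbf F}-\mathbf F)\Rightarrow\mathbb F$ in $\ell^\infty(\mathcal Y)\times\ell^\infty(\mathcal Y)$, where $\mathbb F$ is a mean-zero Gaussian process with covariance function $\mathbb E[\psi(\mathbf y,\mathbf Z)\psi(\mathbf y',\mathbf Z)^T]$.*

**Remark 1.** Assumption 4 can be checked by Taylor's formula. Suppose that $\mathcal X$ is a box, $e_df_X$ is Lipschitz and bounded away from zero, and the first two $x$-derivatives of $F_d(y\mid x)$ are uniformly bounded. Then

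$$
\bar f(x)\{\bar F_d(y\mid x)-F_d(y\mid x)\}
=h\,e_d(x)f_X(x)\nabla_xF_d(y\mid x)^T\!\int zK_x(z)\,dz+O(h^2),
$$

where the integral is over $\{z:x+hz\in\mathcal X\}$. If $K_x$ has integral one and first moments zero on this set, then $\bar f\ge c$ and the bias is $O(h^2)$. Assumption 4 then follows from CFLW's bandwidth condition $h^2=o(\delta)$.

Now take a fixed symmetric nonnegative kernel that is bounded away from zero near the origin. Again $\bar f\ge c$. The bias is $O(h)$ on a boundary strip of measure $O(h)$ and $O(h^2)$ elsewhere, so Assumption 4 holds if $h^3=O(\delta^2)$.

## 3 Relation to the Original Theorem

### 3.1 The Original Assumptions

We refer to the original assumptions as CFLW 1–10. We read them with three conventions on which the original proof relies.

**(a)** The rates $J=O(\log n)$ and $M=O(n^s)$ are exact orders. Upper bounds alone would allow balancing only the constant function, which makes no adjustment for confounding.

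**(b)** The domain of $\rho$ is an interval on which $\rho''$ is bounded, and the sample and population maximizers satisfy their first-order conditions. See their equations (10), (A.4) and (A.10).

**(c)** The density $f_X$ is bounded, $\bar f\ge c$, and the smoothing bias is $O(h^2)$. This is the deterministic part of the first-step rate that they quote from Rothe (2010). Remark 1 proves the last two properties for smooth models and boundary-corrected kernels.

Besides $\sup_x|U(x)|^2=O(M)$, CFLW 9(ii) imposes three conditions on Gram matrices. It requires $\mathbb E|U(X)|^2\le C$, and it requires the smallest eigenvalues of $\mathbb E[U(X)U(X)^T]$ and $n^{-1}\sum_iA_iU(X_i)U(X_i)^T$ to exceed a positive constant.

**Proposition 3.** *(i) CFLW 1–10 cannot hold as printed. If the coordinate at $y_l$ is omitted, they still cannot hold with $J\to\infty$.*

*(ii) Delete the three Gram matrix conditions from CFLW 1–10. Under (a)–(c), the remaining conditions imply Assumptions 1–6. The deleted sample eigenvalue condition then implies Assumption 7.*

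The proof of (ii) makes no use of the contradiction in (i). Thus Theorem 1 contains the original theorem, read with (a)–(c), for every $0<s<1/4$.

### 3.2 The Repaired Assumptions

The true functions $F_d(q_j\mid\cdot)$ become collinear as the grid is refined, but sampling noise keeps their estimates apart. The same effect underlies the smoothed analysis of condition numbers (Sankar, Spielman and Teng, 2006).

**Proposition 4.** *Let Assumptions 1–3 and 6(i) hold, with $M^2h^p=O(1)$ and $h^p(\log n)^6\to0$. Suppose that the conditional density of $Y(d)$ given $X$ is at least $c$ on $\mathcal Y$. With $\mathbf u_+=(1,\mathbf u^T)^T$, suppose also that $\nu_{\min}\{n^{-1}\sum_iA_i\mathbf u_+(X_i)\mathbf u_+(X_i)^T\}\ge c$ with probability tending to one. Then Assumption 7 holds.*

The last proposition shows that Theorem 1 is not vacuous and that Assumption 4 cannot be removed.

**Proposition 5.** *Let $X$ be uniform on $[0,1]$, $e_1(x)=1/(2+x)$, and*

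$$
F_d(y\mid x)=y+\frac{y(1-y)}{4e_d(x)},\qquad 0\le y\le1,
$$

*with unconfounded treatment. Take the uniform kernel on $[-1,1]$, $\rho(t)=-t^2/2$, $L=0$, $J=\lceil\log n\rceil$ and $s=1/20$.*

*(i) If $h=n^{-1/5}$, then Assumptions 1–7 hold.*

*(ii) If $h=n^{-1/7}$, then all of them except Assumption 4 hold, as do the kernel and bandwidth conditions CFLW 6 and 7. However, $\sqrt n\{\widehat F_1(1/2)-F_1(1/2)\}\to-\infty$ in probability.*

## 4 Conclusion

Under Assumptions 1–7, the distribution balancing estimator is uniformly asymptotically linear, by an argument that uses only second moments, Hoeffding's inequality and Lagrange interpolation. The Gaussian limit stated by CFLW follows. The argument allows the near collinearity that a growing grid necessarily creates. We have not treated their bootstrap theorem.

# Appendix

## A Proofs of Propositions 1 and 2

We use three facts throughout.

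- By Markov's inequality and $J=O(\log n)$, if $\mathbb E[1_{\mathcal E}|a_j|]\le Cb_n$ for all $j\le J$ and $\mathbb P(\mathcal E)\to1$, then $\sum_{j\le J}|a_j|\preceq b_n$.
- Given the covariates, the $\zeta_i$ are independent, bounded and centered.
- By Hoeffding's (1963) inequality, independent centered variables $\xi_i$ lying in intervals of lengths $\ell_i$ satisfy $\mathbb P\{|\sum\xi_i|>\tau(\sum\ell_i^2)^{1/2}\}\le2e^{-2\tau^2}$.

Since $s<1/4$, we also have

$$
n^{-1/2}=O(v),\qquad v+\sqrt{M/n}=O(\delta),\qquad\delta\to0. \tag{A.1}
$$

**Proof of Proposition 1:** Given $X_i$, the terms of $\widetilde f(X_i)$ with $k\ne i$ are independent, and the term $k=i$ contributes $O(v^2)$. Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le2n\exp(-cnh^{2p})$. This tends to zero because $nh^{2p}\ge cn^{2s}$.

Fix $j\le J$ and put

$$
H_{ik}=A_kK_h(X_k,X_i)\{1(Y_k\le q_j)-\bar U_j(X_i)\},\qquad N_i=\frac1n\sum_kH_{ik}.
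$$

For $k\ne i$, we have $\mathbb E[H_{ik}\mid\mathbf Z_i]=0$ and $\mathbb E[H_{ik}^2\mid\mathbf Z_i]\le Ch^{-p}$. Also $|H_{ii}|\le Ch^{-p}$. Hence $\mathbb E[N_i^2\mid\mathbf Z_i]\le Cv^2$, and in the same way $\mathbb E\|\widetilde f-\bar f\|^2\le Cv^2$. On $\mathcal E$,

$$
\widetilde U_j-\bar U_j=\frac N{\widetilde f}=\frac N{\bar f}-\frac{N(\widetilde f-\bar f)}{\widetilde f\,\bar f}.
$$

The first equality proves the first bound. By the Cauchy–Schwarz inequality, the inner product of the last term with $\zeta$ has absolute mean $O(v^2)$ on $\mathcal E$. It remains to consider

$$
\langle\zeta,N/\bar f\rangle=\frac1{n^2}\sum_{i,k}\frac{\zeta_iH_{ik}}{\bar f(X_i)}.
$$

The diagonal contributes $O(v^2)$. Each other summand is centered given $\mathbf Z_i$ and also given $\mathbf Z_k$, so two such summands are uncorrelated unless they have the same set of indices. The off-diagonal part therefore has second moment $O(n^{-2}h^{-p})=O(v^4)$. □

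**Proof of Proposition 2:** Put $\theta=\widehat\lambda-\lambda^*$, $g=\widetilde U\theta$, $\bar g=\bar U\theta$ and $t=\|Ag\|$. Assumption 7 and Proposition 1 give

$$
(v+M/\sqrt n)\,|\theta|\preceq t,\qquad\|g-\bar g\|\preceq v|\theta|\preceq t. \tag{A.2}
$$

We first bound $\langle\zeta,g\rangle$. Let $\Pi$ be the orthogonal projection onto the column space of $\bar U$. It depends only on the covariates. For any vector $a$ that also depends only on the covariates,

$$
\mathbb E\big[\|\Pi(\zeta a)\|^2\mid X_1,\dots,X_n\big]\le\frac Cn\sum_i\Pi_{ii}a_i^2.
$$

Since $\sum_i\Pi_{ii}\le M$ and $|\bar U(x)|^2\le CM$, we obtain $\|\Pi\zeta\|^2\preceq M/n$ and $\sum_{j\le M}\|\Pi(\zeta\bar U_j)\|^2\preceq M^2/n$. The identity $\bar g=\Pi(Aw\bar g)-\Pi(\zeta\bar g)$ and (A.2) now give $\|\bar g\|\preceq\|A\bar g\|+|\theta|M/\sqrt n\preceq t$. Therefore, by Proposition 1,

$$
\langle\zeta,g\rangle=\langle\Pi\zeta,\bar g\rangle+\langle\zeta,g-\bar g\rangle
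\preceq\sqrt{M/n}\;t+v^2|\theta|\preceq(\sqrt{M/n}+v)\,t. \tag{A.3}
$$

Next, let $w^*=\rho'(\widetilde U\lambda^*)$. Proposition 1 and Assumption 4 give $\max_j\|\widetilde U_j-U_j\|\preceq\delta$. Assumptions 5 and 6(iii) then give $\|w^*-w\|\le C\|\widetilde U\lambda^*-m\|\preceq\delta$. By Assumption 5 and the balance equations (1),

$$
ct^2\le\langle A(w^*-\widehat w),g\rangle=\langle Aw^*-1,g\rangle
=\langle w^*-w,Ag\rangle+\langle\zeta,g\rangle\preceq\delta t.
$$

Thus $t\preceq\delta$. The claims follow from (A.2) and $\|A(\widehat w-w)\|\le Ct+\|w^*-w\|$. □

## B Proof of Theorem 1

Let $\varepsilon_{y,i}=A_i\{1(Y_i\le y)-F_d(y\mid X_i)\}$ and $\mathcal D=(X_i,D_i)_{i\le n}$. Given $\mathcal D$, the variables $\varepsilon_{y,1},\dots,\varepsilon_{y,n}$ are independent and centered, and each lies in an interval of length one. Adding and subtracting terms gives

$$
\widehat F_d(y)-F_d(y)-\frac1n\sum_i\psi_d(y,\mathbf Z_i)
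=\underbrace{\langle A(\widehat w-w),\varepsilon_y\rangle}_{R_1(y)}
+\underbrace{\langle A\widehat w-1,F_d(y\mid\cdot)\rangle}_{R_2(y)}. \tag{B.1}
$$

**Lemma 1.** *Under Assumptions 1–7, $\sup_y|R_1(y)|\preceq\kappa\delta$, where $\kappa=(M/n)^{1/4}$.*

**Proof of Lemma 1:** We work on $\mathcal E$, which is determined by $\mathcal D$. Divide $\{1,\dots,n\}$ into $B=\lceil\kappa^{-2}\rceil$ blocks of size at most $2n/B$, and write $k\sim i$ if $k$ and $i$ share a block. Define the matrix $U^\circ$ by

$$
U^\circ_{ij}=\widetilde U_j(X_i)-\sum_{k\sim i}\frac{K_h(X_k,X_i)}{n\widetilde f(X_i)}\,\varepsilon_{q_j,k}\quad(j\le J),
\qquad U_j^\circ=U_j\quad(j>J).
$$

Row $i$ of $U^\circ$ involves no outcome from the block of $i$. Since $v^2B\to0$, a variance calculation gives

$$
\mathbb E\big[1_{\mathcal E}\|\widetilde U_j-U_j^\circ\|^2\big]\le C(v^4+v^2/B)\le Cv^2\kappa^2. \tag{B.2}
$$

Put $a(\lambda)=A\{\rho'(U^\circ\lambda)-w\}$. Let $\Lambda$ consist of the points of $\lambda^*+n^{-1}\mathbb Z^M$ within distance $n$ of $\lambda^*$. Let $\mathcal Y_n$ consist of the endpoints of $n^3$ equal cells that partition $\mathcal Y$.

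Fix a block $b$, a point $\lambda\in\Lambda$ and a level $y\in\mathcal Y_n$. Given $\mathcal D$ and the outcomes outside $b$, the numbers $a_i(\lambda)$, $i\in b$, are constants. By Hoeffding's inequality,

$$
\Big|\sum_{i\in b}a_i(\lambda)\varepsilon_{y,i}\Big|\le\sqrt M\,\log n\,\Big(\sum_{i\in b}a_i(\lambda)^2\Big)^{1/2}
$$

except with probability at most $2e^{-2M(\log n)^2}$. There are only $e^{O(M\log n)}$ triples $(b,\lambda,y)$, so with probability tending to one this holds for all of them. Summing over the blocks and applying the Cauchy–Schwarz inequality yields

$$
|\langle a(\lambda),\varepsilon_y\rangle|\le\sqrt{MB/n}\,(\log n)\|a(\lambda)\|\le2\kappa(\log n)\|a(\lambda)\|
\qquad(\lambda\in\Lambda,\ y\in\mathcal Y_n). \tag{B.3}
$$

By Proposition 2, with probability tending to one some $\lambda'\in\Lambda$ satisfies $|\lambda'-\widehat\lambda|\le\sqrt M/n$. Moreover, $\sum_{j\le J}|\lambda'_j|\preceq\delta/v$. Using $\sum_{j\le M}\|\widetilde U_j\|^2\preceq M$, (B.2) and (A.1), we find

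$$
\|A(\widehat w-w)-a(\lambda')\|
\le C\|\widetilde U(\widehat\lambda-\lambda')\|+C\|(\widetilde U-U^\circ)\lambda'\|
\preceq\frac Mn+v\kappa\cdot\frac\delta v\preceq\kappa\delta.
$$

In particular $\|a(\lambda')\|\preceq\delta$, and (B.3) gives $\max_{y\in\mathcal Y_n}|R_1(y)|\preceq\kappa\delta$.

Finally, $Y(d)$ has a bounded density, so with probability $1-O(1/n)$ no cell contains two of the $Y_i(d)$. On that event, $\|\varepsilon_y-\varepsilon_{y'}\|\le Cn^{-1/2}$ whenever $y$ and $y'$ share a cell. Passing from $\mathcal Y_n$ to $\mathcal Y$ therefore adds at most $Cn^{-1/2}\|A(\widehat w-w)\|\preceq\kappa\delta$. □

**Lemma 2.** *Under Assumptions 1–7, $\sup_y|R_2(y)|\preceq n^{o(1)}\delta^2$.*

**Proof of Lemma 2:** We have $R_2(q_0)=0$. For $1\le j\le J$, equation (1) gives $R_2(q_j)=\langle A\widehat w-1,U_j-\widetilde U_j\rangle$. Hence, uniformly in $j$,

$$
R_2(q_j)=\langle A(\widehat w-w),U_j-\widetilde U_j\rangle+\langle\zeta,U_j-\bar U_j\rangle+\langle\zeta,\bar U_j-\widetilde U_j\rangle
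\preceq\delta^2+\frac\delta{\sqrt n}+v^2\preceq\delta^2.
$$

Here the first and third terms are bounded by Propositions 1 and 2 and Assumption 4. The second is an average of centered i.i.d. variables with variance $O(\delta^2)$.

Let $r=\lceil\log n/\log\log n\rceil$, which is at most $J$ for large $n$, and let $\Delta=(y_u-y_l)/J$. Given $y$, interpolate $R_2$ at $r$ consecutive grid points, with $l\ge1$ of them to the left of $y$ and $r-l\ge1$ to the right (equality allowed). In units of $\Delta$, their distances from $y$ are at most $1,\dots,l$ and $1,\dots,r-l$. Any product of some of these distances is thus at most $l!\,(r-l)!\le(r-1)!$.

It follows that the Lagrange coefficients are bounded in absolute value by $\binom{r-1}{j}$, $0\le j<r$. The Lagrange remainder formula then gives

$$
|R_2(y)|\le2^r\max_j|R_2(q_j)|+\Delta^r\sup|R_2^{(r)}|.
$$

Now $\sup|R_2^{(r)}|\le C_0\|A\widehat w-1\|=O_p(1)$, while $2^r=n^{o(1)}$ and $\Delta^r=n^{-1+o(1)}$. Since $n^{-1}=O(\delta^2)$, the lemma follows. □

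**Proof of Theorem 1:** We have $\sqrt n\,\kappa\delta=O(n^{-s/4})$ and $\sqrt n\,\delta^2=n^{-s}$. Thus (B.1) and Lemmas 1 and 2 prove (2).

The functions $\psi_d(y,\cdot)$ are bounded and centered. For $y\in[a,b]\subset\mathcal Y$,

$$
|\psi_d(y,\mathbf Z)-\psi_d(a,\mathbf Z)|\le C\{1(a<Y\le b)+b-a\},
$$

and the right side has $L_2$ norm $O(\sqrt{b-a})$. The class $\{\psi_d(y,\cdot):y\in\mathcal Y,\ d=0,1\}$ therefore has $L_2$ bracketing numbers $N_{[\,]}(\epsilon)=O(\epsilon^{-2})$. A class of measurable functions with $\int_0^1\sqrt{\log N_{[\,]}(\epsilon)}\,d\epsilon<\infty$ is Donsker (van der Vaart, 2000, Theorem 19.5). Together with (2), this gives the joint weak convergence and the stated covariance. □

## C Proofs of Propositions 3–5

**Proof of Proposition 3:** (i) The vector of balance functions in CFLW includes $F_d(y_l\mid X)=0$, so both Gram matrices are singular. After this coordinate is omitted, CFLW 5(ii) still gives $|U_2-U_1|\le C/J$. Both smallest eigenvalues are therefore $O(J^{-2})$.

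(ii) Assumptions 1–4 follow directly from CFLW 1–7 and (c). Assumption 5 follows from CFLW 8 and (b) after the affine extension of $\rho'$, under which the original weights still solve (1). Assumptions 6(i) and 6(ii) are contained in (a) and the retained part of CFLW 9(ii).

For 6(iii), take $\lambda^*$ to be the population maximizer in CFLW 10. That assumption gives $\sum_{j\le J}(\lambda^*_j)^2=O(J)$, and so $\sum_{j\le J}|\lambda_j^*|=O(J)$. By CFLW 9(iv) and (a), some $\lambda^\dagger$ satisfies $\sup_x|m(x)-U(x)^T\lambda^\dagger|=o(n^{-1/2})$.

Evaluate all functions at $X$ and put $g=U^T(\lambda^*-\lambda^\dagger)$. The population first-order condition is $\mathbb E[e_d\{\rho'(U^T\lambda^*)-\rho'(m)\}U]=0$. Hence

$$
c\,\mathbb Eg^2\le\mathbb E[e_d\{\rho'(U^T\lambda^\dagger)-\rho'(U^T\lambda^*)\}g]
=\mathbb E[e_d\{\rho'(U^T\lambda^\dagger)-\rho'(m)\}g]\le Cn^{-1/2}(\mathbb Eg^2)^{1/2}.
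$$

Thus $\mathbb E(m-U^T\lambda^*)^2=O(1/n)$, which proves 6(iii).

Finally, $\max_j\|\widetilde U_j-U_j\|\preceq\delta$ implies $\|A\widetilde U\theta\|\ge\|AU\theta\|-o_p(1)|\theta|$ uniformly in $\theta$. A constant lower bound on the original sample eigenvalue therefore gives Assumption 7. □

**Proof of Proposition 4:** Define the $n\times n$ matrix $S_{ik}=A_iA_kK_h(X_k,X_i)/\{n\widetilde f(X_i)\}$. By Hoeffding's inequality, as in Proposition 1, the following $\mathcal D$-measurable event has probability tending to one: $\mathcal E$ holds, $\sum_iA_i\ge cn$, and each $X_i$ has at most $Cv^{-2}$ sample points within distance $h$.

On this event, $S$ has entries $O(v^2)$, with $O(v^{-2})$ nonzero entries in each row and column. Each row with $A_i=1$ sums to one. Its operator and Frobenius norms therefore satisfy $\|S\|_{\mathrm{op}}\le C$ and $\|S\|_F^2\asymp h^{-p}$.

Let $Q$ project onto the orthogonal complement of the $M$ vectors $SU_j$ ($j<J$) and $AU_j$ ($j\ge J$), and put $W=S^TQS$. Then

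$$
\operatorname{tr}W\ge\|S\|_F^2-CM\ge ch^{-p},\qquad\|W\|_F^2\le Ch^{-p}.
$$

Write an arbitrary $\theta\in\mathbb R^M$ as $(\alpha,\beta)$ with $\alpha\in\mathbb R^{J-1}$. Since $A\widetilde U_j=SU_j+S\varepsilon_{q_j}$ for $j<J$,

$$
n\|A\widetilde U\theta\|^2\ge|Q(A\widetilde U\theta)|^2=\alpha^T\Gamma\alpha,\qquad
\Gamma_{jl}=\varepsilon_{q_j}^TW\varepsilon_{q_l}.
$$

If $A_k=1$, then $\sum_j\alpha_j\varepsilon_{q_j,k}$ is a step function of $Y_k$ with a jump of size $|\alpha_j|$ at $q_j$. Each grid cell has conditional probability at least $c/J$, so this variable has conditional variance at least $c|\alpha|^2/J^2$. If $A_k=0$, then $W_{kk}=0$. Hence $\nu_{\min}(\mathbb E[\Gamma\mid\mathcal D])\ge ch^{-p}/J^2$.

Each entry of $\Gamma$ has conditional variance at most $C\|W\|_F^2$. Thus

$$
\|\Gamma-\mathbb E[\Gamma\mid\mathcal D]\|_F=O_p(Jh^{-p/2})=o_p(h^{-p}/J^2).
$$

Consequently, $v|\alpha|\preceq\|A\widetilde U\theta\|$ uniformly in $\theta$. The condition on $\mathbf u_+$ and the bound $\max_{j<J}\|\widetilde U_j\|\preceq1$ give $|\beta|\preceq\|A\widetilde U\theta\|+|\alpha|$. Therefore $v|\theta|\preceq\|A\widetilde U\theta\|$ uniformly in $\theta$. As $M/\sqrt n=O(v)$, this is Assumption 7. □

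**Proof of Proposition 5:** For both bandwidths, Assumptions 1–3, 5, 6(i) and 6(ii), and CFLW 6 and 7, are immediate. If $q$ is the grid point nearest $1/2$, then

$$
m=-1/e_d=-\frac{4\{F_d(q\mid\cdot)-q\}}{q(1-q)},
$$

which gives 6(iii). The conditional densities are at least $1/4$, so Proposition 4 gives Assumption 7. By Remark 1, the root mean squared bias is $O(h^{3/2})$. This proves (i).

For (ii), take $d=1$, so that $w(x)=2+x$, and redefine $\delta=h^{3/2}=n^{-3/14}$. Proposition 2 and Lemma 1 use $\delta$ only through (A.1) and Assumptions 4 and 6(iii), so they remain valid with this value. Here $\widehat w=-\widetilde U\widehat\lambda$ is itself balanced by (1). Hence

$$
16R_2(1/2)=\langle A\widehat w-1,w-\widehat w\rangle=-\|A(\widehat w-w)\|^2+\langle\zeta,w-\widehat w\rangle. \tag{C.1}
$$

By Proposition 1 and (A.3), the last term satisfies

$$
\langle\zeta,w+\widetilde U\lambda^*\rangle+\langle\zeta,\widetilde U(\widehat\lambda-\lambda^*)\rangle\preceq n^{-1/2}+v^2+v\delta\preceq n^{-1/2}.
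$$

Each $\bar U_j$ is an affine function of $\bar w(x)=|I_x|/\int_{I_x}e_1$, where $I_x=[x-h,x+h]\cap[0,1]$. Uniformly for $z\in[0,2]$,

$$
w(hz)=2+hz,\qquad\bar w(hz)=2+h\max\{z,(1+z)/2\}+O(h^2).
$$

The functions $1$, $z$ and $\max\{z,(1+z)/2\}$ are linearly independent on $[0,2]$. Let $\chi$ be the indicator of $[0,2h]$. By the law of large numbers, $h^{-1}$ times the Gram matrix of $A\chi$, $A\chi(w-2)/h$ and $A\chi(\bar w-2)/h$ has a positive definite limit. Therefore $\inf_\lambda\|A\chi(w+\bar U\lambda)\|\ge ch^{3/2}$ with probability tending to one.

The bound $\mathbb E[N_i^2\mid\mathbf Z_i]\le Cv^2$ from Appendix A gives

$$
\|\chi(\widetilde U-\bar U)\widehat\lambda\|\preceq\sqrt h\,v\,|\widehat\lambda|\preceq\sqrt h\,\delta.
$$

It follows that $\|A(\widehat w-w)\|\ge c\delta$, and by (C.1) that $R_2(1/2)\le-cn^{-3/7}$, with probability tending to one. In (B.1), the average of the influence functions is $O_p(n^{-1/2})$, and $R_1(1/2)\preceq n^{-13/28}$. Both are $o_p(n^{-3/7})$, which proves (ii). □
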